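# Hypergraph $p$-Laplacian Regularization: A Saddle Point View

Claude

*Autonomous unpublished manuscript*

## Abstract

Saito, Mandic, and Suzuki introduced a hypergraph $p$-Laplacian and stated that a Gauss–Jacobi rule for its regularization problem converges for every $p$. We show that this rule can oscillate forever for every $p\ne2$. We then give a rule that converges on every hypergraph for every $1<p<\infty$, at a rate independent of the weights, the edge sizes and the regularization parameter. For polynomially bounded data it reaches relative error $\epsilon$, up to an inverse polynomial additive term, in deterministic time
$$N^{1+o(1)}(1+D/\epsilon)^{|1/2-1/p|}.$$
Here $N$ is the total size of the edges, and $D$ is the largest number of edges of size at least three through one vertex. We also show that for $p\neq2$, removing the polynomial dependence on $1/\epsilon$ would give an almost-linear time solver for general sparse linear systems, even if $D=1$.

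## 1 Introduction

Semi-supervised learning on a graph looks for a smooth function that stays close to the known labels. Zhou and Schölkopf (2006) measure smoothness by summing the $p$-th powers of the gradient norms at the vertices. Saito, Mandic, and Suzuki (2018), cited below as SMS, extend this energy to hypergraphs. Their Theorem 10 states that a Gauss–Jacobi iteration for the regularized energy converges for arbitrary $p$, and gives the solution for $p=2$ in closed form. No rate is given for $p\ne2$.

Convex optimization on graphs has advanced considerably since then. Almost-linear time algorithms are known for objectives that separate over edges (Chen et al. 2022) and for the cut-based hypergraph Laplacian (Yoshida 2026). The SMS energy belongs to neither class. Its norm couples all edges at a vertex, and its gradient compares a vertex with the mean of an edge. General methods for sums of powers of norms use polynomially many linear solves (Manoj and Patel 2026), and here these systems need not be graph Laplacians.

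In this paper we first disprove the convergence statement of SMS for every $p\ne2$. We then replace the mean of each edge by a free variable with a Lagrange multiplier, and give an update rule for the resulting saddle point problem. For $p\neq2$, its relative error after $t$ steps is $O(Dt^{-2p/|p-2|})$, measured against the initial energy. Each step can be carried out in almost-linear time.

The problem is therefore solved in almost-linear time whenever $D/\epsilon=N^{o(1)}$, however large the edges are. For hypergraphs built from categorical data as in SMS, $D$ is at most the number of attributes. For graphs $D=0$, and we obtain inverse polynomial accuracy in almost-linear time. Finally, we show that this accuracy is at least as hard as solving sparse linear systems once disjoint triples are allowed. *The proofs are collected in the Appendix.*

## 2 Hypergraph $p$-Laplacian

### 2.1 Preliminary Definitions

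Let $G=(V,E,w)$ be a connected undirected hypergraph with positive weights and edges of size at least two. An edge is *large* if $|e|\ge3$. Let $D$ be the largest number of large edges containing one vertex, and put
$$N=\sum_e|e|,\qquad d(v)=\sum_{e\ni v}w(e).$$
Fix $1<p<\infty$ and write
$$p'=\frac p{p-1},\qquad a=\min(p,p'),\qquad q=\max(p,p'),\qquad \theta=\Big|\frac12-\frac1p\Big|.$$
Constants in $\lesssim$ and $\asymp$ depend only on $p$. Unmarked norms are Euclidean. Running times count arithmetic operations, including real powers.

### 2.2 Gradient and Dirichlet Sum

For $\psi\in\mathbb R^V$, let $x(v)=\psi(v)/\sqrt{d(v)}$, and let $\bar x_e$ be the mean of $x$ on $e$. After summing over the orderings of each edge, the gradient norm and Dirichlet sum of SMS become
$$\|\nabla\psi(v)\|^2=\sum_{e\ni v}c_e\,(x(v)-\bar x_e)^2,\qquad c_e=\frac{w(e)|e|}{|e|-1},\qquad S_p(\psi)=\sum_v\|\nabla\psi(v)\|^p .$$
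Their $p$-Laplacian matrix $(l_p(u,v))$ at $\psi$ is the matrix of the quadratic form
$$\delta\mapsto\sum_v\|\nabla\psi(v)\|^{p-2}\|\nabla\delta(v)\|^2 .$$

For a differentiable convex function $J$, write
$$B_J(W';W)=J(W')-J(W)-\langle\nabla J(W),W'-W\rangle .$$
For $s\in[a,q]$ and $\rho\ge0$, let $\phi^s_\rho(t)=\max(\rho,t)^{s-2}t^2$, with $\phi^s_\rho(0)=0$. Each such function satisfies
$$\gamma^a\phi(t)\le\phi(\gamma t)\le\gamma^q\phi(t)\qquad(\gamma\ge1,\ t\ge 0).\tag{1}$$
The next estimate is standard; see Diening and Ettwein (2008).

**Lemma 1.** *In any Euclidean space, $B_{\|\cdot\|^p}(z+h;z)\asymp\phi^p_{\|z\|}(\|h\|)$.*

## 3 Hypergraph Regularization

Given $y\in\mathbb R^V$ and $\mu>0$, the problem is to minimize
$$\mathcal E(\psi)=S_p(\psi)+\mu\|\psi-y\|^2 .$$
In semi-supervised learning, $y$ is $\pm1$ on labeled vertices and $0$ elsewhere. Let $\psi^*$ be the unique minimizer and $\mathcal E^*=\mathcal E(\psi^*)$.

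### 3.1 Revisiting the Gauss–Jacobi Rule

The rule of SMS starts at $\psi=y$ and repeats
$$\psi^+(v)=\frac{2\mu y(v)-p\sum_{u\ne v}l_p(u,v)\psi(u)}{2\mu+p\,l_p(v,v)}.\tag{2}$$

**Proposition 2.** *For every $p\ne2$ and $\mu>0$, there are a connected unweighted $4$-uniform hypergraph and a nonzero $y\in\{0,\pm1\}^V$ for which the iterates of (2) are $s_ty$ with $(-1)^ts_t\ge1$.*

Thus every labeled vertex is misclassified at every odd step. The argument in SMS uses a maximum principle, which fails because $l_p(u,v)$ can be positive for $u\ne v$. Their result for $p=2$ is unaffected.

### 3.2 Hypergraph Regularization Algorithm

We work on the star expansion (Zien, Schlag, and Chan 1999), which has one new node, called a *hub*, for each large edge.

**Definition 3.** Let $X$ assign a value $X(v)$ to each vertex and a value $X(e)$ to each hub. For $e=\{u,v\}$, let $X(e)$ abbreviate $(X(u)+X(v))/2$. Put
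$$z_{v,e}(X)=\sqrt{c_e}\,(X(v)-X(e)),\qquad z_v=(z_{v,e})_{e\ni v},\qquad \psi_X(v)=\sqrt{d(v)}\,X(v).$$
The *star energy* is
$$F(X)=\sum_v\|z_v(X)\|^p+\mu\|\psi_X-y\|^2 .$$

Call $X$ *centered* if each hub carries the mean of $X$ on its edge. In that case $F(X)=\mathcal E(\psi_X)$.

Let $I=\{(v,e):v\in e,\ |e|\ge3\}$ and $z_I=(z_{v,e})_{(v,e)\in I}$. A vector $\lambda$ indexed by large edges is always regarded as a vector on $I$, with $\lambda_{v,e}=\lambda_e$. This convention applies to norms and inner products. Then $X$ is centered exactly when $\langle\lambda,z_I(X)\rangle=0$ for all $\lambda$. For pairs $W=(X,\lambda)$ define
$$\mathcal L(X,\lambda)=F(X)+\langle\lambda,z_I(X)\rangle,\qquad [W,W']=\langle\lambda,z_I(X')\rangle-\langle\lambda',z_I(X)\rangle .$$

The natural norms for $z_I$ and $\lambda$ are $\ell_p$ and $\ell_{p'}$. Unless $p=2$, one of the two unit balls has no strongly convex regularizer whose range is bounded independently of the dimension. We therefore regularize the two variables jointly, following Sherman's (2017) idea of area convexity.

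**Lemma 4.** *For $\mathbf u,\mathbf k\in\mathbb R^2$ and $\sigma\ge0$, put*
$$H(\mathbf u)=|u_1|^p+|u_2|^{p'},\qquad \Xi_\sigma(\mathbf k)=\phi^p_{\sigma^{1/p}}(|k_1|)+\phi^{p'}_{\sigma^{1/p'}}(|k_2|).$$
*There is a convex $C^1$ function $\varrho$ on $\mathbb R^2$, computable with its gradient in constant time, such that*

*(a) $\varrho\asymp H$;*

*(b) $B_\varrho(\mathbf u+\mathbf k;\mathbf u)\asymp\Xi_{H(\mathbf u)}(\mathbf k)\asymp B_\varrho(\mathbf u;\mathbf u+\mathbf k)$;*

*(c) $4\,|\det(\mathbf u-\mathbf u^-,\mathbf u^+-\mathbf u)|\le B_\varrho(\mathbf u;\mathbf u^-)+B_\varrho(\mathbf u^+;\mathbf u)$ for all $\mathbf u^-,\mathbf u,\mathbf u^+$.*

Assume $D\ge1$. Take any positive $\nu\ge\mathcal E^*$, such as the energy of an initial guess. For $k\ge0$ set
$$(R_k,r_k)=\nu^{1/p}\cdot\begin{cases}(2^{-k/p},\ D^{-\theta}2^{-k/2}),&p\ge2,\\ (D^\theta2^{-k/2},\ 2^{-k/p}),&p<2,\end{cases}$$
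so that $R_k/r_k=(2^kD)^\theta$. Also set
$$R_k'=C_12^{-k}\nu/r_k,\qquad T_k=\lceil C_2(2^kD)^\theta\rceil ,$$
where $C_1,C_2$ depend only on $p$ and are fixed in Appendix D.

**Update rule.** Start from $W^{(0)}=0$. In stage $k$, put $W_0=(X_0,\lambda_0)=W^{(k)}$ and
$$\Omega(W)=R_kR_k'\sum_{(v,e)\in I}\varrho\Big(\frac{z_{v,e}(X-X_0)}{R_k},\ \frac{\lambda_e-\lambda_{0,e}}{R_k'}\Big).$$
For $t=1,\dots,T_k$, let $W_t=(X_t,\lambda_t)$ minimize
$$J_t(W)=\Omega(W)+tF(X)+\sum_{s=1}^{t-1}[W_s,W]+[W_{t-1},W]\tag{3}$$
up to additive error $R_kR_k'/T_k$. Let $W^{(k+1)}=(X^{(k+1)},\lambda^{(k+1)})$ be the average of $W_1,\dots,W_{T_k}$.

**Theorem 5.** *Let $1<p<\infty$. For every hypergraph with $D\ge1$, and all weights, $\mu$ and $y$, the functions $\psi^{(k)}=\psi_{X^{(k)}}$ satisfy*
$$\mu\|\psi^{(k)}-\psi^*\|^2\le\mathcal E(\psi^{(k)})-\mathcal E^*\lesssim2^{-k}\nu\qquad(k\ge1).$$
*If $p\neq2$ and $t$ is the total number of steps used to produce $\psi^{(k)}$, then*
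$$\mathcal E(\psi^{(k)})-\mathcal E^*\lesssim \nu D\,t^{-2p/|p-2|}.$$

### 3.3 Computing the Update in Almost-Linear Time

The function (3) does not separate over edges. Its Bregman divergence, however, is controlled by norms of groups of potential differences.

**Definition 6.** A *grouped graph* is a connected multigraph with $O(N)$ oriented edges, a ground node, a scale $a_f>0$ on each edge $f$, and a partition of the edges into groups. A *potential* $Z$ is a function on the nodes that vanishes at the ground. Let $z_f(Z)$ be $a_f$ times the difference of $Z$ across $f$, and let $z_j(Z)$ collect these numbers over group $j$.

A convex $C^1$ function $J$ of potentials is *graph-like* if there are $\gamma_j>0$, $s_j\in\{p,p',2\}$ and functions $\rho_j\ge0$ with
$$B_J(W+Z;W)\asymp\Psi_W(Z):=\sum_j\gamma_j\,\phi^{s_j}_{\rho_j(W)}(\|z_j(Z)\|).\tag{4}$$
It is *tame* if, in addition:

- $a_f^{\pm1}$, $\gamma_j^{\pm1}$ and $\|\nabla J(0)\|$ are at most $N^{O(1)}$;
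- $\rho_j(W)\le(N+\|W\|)^{O(1)}$;
- $J$, $\nabla J$ and all the $\rho_j$ can be evaluated in total time $O(N)$.

**Proposition 7.** *For every fixed $c$, a tame graph-like function can be minimized to additive error $N^{-c}$ in deterministic time $N^{1+o(1)}$.*

Combining this with Theorem 5 gives the running time.

**Theorem 8.** *Fix $1<p<\infty$ and $c>0$. Suppose that the weights and $\mu$ lie in $[N^{-c},N^c]$, that $\|y\|_\infty\le N^c$, and that $N^{-c}\le\epsilon\le1$. A deterministic algorithm finds $\psi$ with*
$$\mathcal E(\psi)\le(1+\epsilon)\mathcal E^*+N^{-c}\tag{5}$$
*in time $N^{1+o(1)}(1+D/\epsilon)^{\theta}$.*

### 3.4 Connection to Sparse Linear Systems

The factor $(1+D/\epsilon)^\theta$ equals one when $D=0$ or $p=2$. The simplest remaining case already encodes general linear systems. For $p\ne2$, put $\chi=1/\theta$ if $p<2$, and $\chi=2+1/\theta$ if $p>2$.

**Theorem 9.** *Fix $p\ne2$ and $\vartheta\ge0$. Suppose that for every $c$, under the assumptions of Theorem 8, (5) can be achieved in time $N^{1+o(1)}\epsilon^{-\vartheta}$ on unweighted hypergraphs with $D=1$ and edges of size at most three.*

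*Let $A$ be an $n\times n$ matrix with $O(1)$ nonzero entries per row and column, each in $(-1,1)$ with $O(\log n)$ binary digits. Let a bound $\|A^{-1}\|\le\kappa$ be given, with $1\le\kappa\le n^{O(1)}$. Then $A\xi=b$, for $\|b\|=1$, can be solved to any inverse polynomial error in time $n^{1+\vartheta+o(1)}\kappa^{\chi\vartheta}$.*

Conjugate gradients take $\tilde O(n\min(n,\kappa))$ operations on such systems. Any $\vartheta<1/(1+\chi)$ would beat this at $\kappa=n$, and $\vartheta=0$ would give almost-linear time. For $p<2$, any exponent below our $\theta$ would make the dependence on $\kappa$ sublinear. This is conditional evidence and does not prove that $\theta$ is optimal. The reduction uses real-valued $y$.

### 3.5 Comparison to Existing Algorithms

**Other solvers.** The closest general bound we know is due to Manoj and Patel (2026). For $p\ge2$, they minimize a sum of $n$ $p$-th powers of Euclidean norms to high accuracy with $\tilde O(n^{(p-2)/(3p-2)})$ linear solves. For graphs, and for hypergraphs with $D/\epsilon=N^{o(1)}$, Theorem 8 has no such polynomial factor. It needs no general linear solver and also covers $p<2$. For very small $\epsilon$ on hypergraphs, methods based on general linear solves can be faster, as Theorem 9 suggests.

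Storn (2026) proves linear convergence of a reweighted least squares scheme for relaxed energies with scalar terms, with a rate that depends on the relaxation. The algorithm of Chen et al. (2022) requires edge-separable costs, which excludes $S_p$ for $p\neq2$ even on graphs. Chen and Ye (2024) treat mixed norms that couple commodities on a single edge. Yoshida (2026) treats the energy built from $\max_ex-\min_ex$, which is a different operator.

**Borrowed techniques.** Rule (3) is optimistic follow-the-regularized-leader (Rakhlin and Sridharan 2013) with restarts. Lemma 4(c) is an $\ell_p$–$\ell_{p'}$ form of area convexity, written as the relative Lipschitz condition of Cohen, Sidford, and Tian (2021).

Proposition 7 uses iterative refinement (Adil et al. 2019) and the min-ratio cut structure of van den Brand et al. (2024a). Refinement was combined with min-ratio cycles for separable $p$-norm flows by van den Brand et al. (2024b). The encoding of linear equations by averaging gates comes from Kyng and Zhang (2017) and Ding et al. (2022).

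The ingredients added here are the regularizer $\varrho$, the restart analysis on the star expansion, the edge lengths that handle groups, and the realization of averaging gates by $S_p$.

## 4 Conclusion

The Gauss–Jacobi rule converges on all hypergraphs only when $p=2$. Rule (3) converges for all $1<p<\infty$, and its rate depends on the hypergraph only through $D$. Our results are theoretical, since the min-ratio cut structure is not currently practical, and they do not cover $p=1$. It remains open whether the dependence on $D$ is necessary, and what the best exponent of $1/\epsilon$ is.

# Appendix

## A Proof of Lemma 1

For $z=0$ the two sides are equal. Otherwise, by scaling and rotation, we may take $z=(1,0)$ and $h\in\mathbb R^2$. By strict convexity, the ratio of the two sides is continuous and positive for $h\ne0$. It stays between positive constants near $h=0$, because the Hessian at $z$ is $\operatorname{diag}(p(p-1),p)$. It tends to $1$ as $\|h\|\to\infty$. ∎

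## B Proof of Proposition 2

Every edge will consist of one unlabeled vertex and three vertices with a common label.

- For $p>2$, take $2n$ disjoint triples, half labeled $+1$ and half labeled $-1$. Join each to one common unlabeled vertex.
- For $p<2$, take two disjoint triples with opposite labels, and $n$ unlabeled vertices. Join each triple to each unlabeled vertex.

Let $\psi=sy$ with $s\ne0$. At a labeled vertex, $\|\nabla\psi(v)\|^2=s^2/12$. At an unlabeled vertex it is $3ns^2/2$ in the first case and $3s^2/(2n)$ in the second. Hence $\sigma_v=\|\nabla\psi(v)\|^{p-2}$ equals $A_1|s|^{p-2}$ at labeled vertices and $A_0|s|^{p-2}$ at unlabeled ones, where
$$A_1=12^{1-p/2},\qquad A_0=(3/2)^{p/2-1}n^{|p/2-1|}.$$

Let $\bar\sigma_e$ be the mean of $\sigma$ on $e$. An edge contributes
$$\frac{2\sigma_v+\bar\sigma_e}{3d(v)}\ \text{ to } l_p(v,v),\qquad \frac{\bar\sigma_e-\sigma_u-\sigma_v}{3\sqrt{d(u)d(v)}}\ \text{ to } l_p(u,v).$$
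For distinct $u,v$ in a labeled triple, this gives
$$l_p(v,v)=\tfrac1{12}(A_0+11A_1)|s|^{p-2},\qquad l_p(u,v)=\tfrac1{12}(A_0-5A_1)|s|^{p-2}.$$
At unlabeled vertices the contributions of the two labels cancel. So (2) sends $sy$ to $s^+y$, where
$$s^+=\frac{24\mu-2p(A_0-5A_1)|s|^{p-2}s}{24\mu+p(A_0+11A_1)|s|^{p-2}}.$$
Choose $n$ with $p(A_0-21A_1)\ge48\mu$. If $|s|\ge1$, then
$$2p(A_0-5A_1)|s|^{p-1}-p(A_0+11A_1)|s|^{p-2}\ge p(A_0-21A_1)|s|^{p-1}\ge48\mu .$$
This says that $-\operatorname{sgn}(s)\,s^+\ge1$. Induction from $s_0=1$ completes the proof. ∎

## C Proof of Lemma 4

For $p=2$, take $\varrho=2H$. The statement is symmetric under exchanging the two coordinates together with $p$ and $p'$, so assume $p<2<p'$. Put
$$Q(\mathbf u)=\big(u_1^2+|u_2|^{2(p'-1)}\big)^{1/2},\qquad \varrho=Q^p+c_0\,Q^{2-p}u_2^2 ,$$
with $c_0>0$ chosen below.

The dilation $\mathbf u\mapsto(\gamma^{1/p}u_1,\gamma^{1/p'}u_2)$ multiplies $\varrho$ and $H$ by $\gamma$, which gives (a). The function $\varrho$ is $C^2$ away from $0$. Its partial derivatives scale by $\gamma^{1/p'}$ and $\gamma^{1/p}$, so it is also $C^1$ at $0$.

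**Convexity.** The function $Q^p$ is the $p$-th power of the Euclidean norm of $(u_1,|u_2|^{p'-1})$. Where $u_2\ne0$, this inner map has an invertible Jacobian, and its second component is positive and convex. The chain rule shows that the Hessian of $Q^p$ is positive definite there.

At $(\pm1,0)$, the Hessians of $Q^p$ and $Q^{2-p}u_2^2$ are $\operatorname{diag}(p(p-1),0)$ and $\operatorname{diag}(0,2)$. Consider the compact set of pairs consisting of a point of $\{H=1\}$ and a unit direction. On this set the first Hessian form is nonnegative, and the second is positive wherever the first vanishes. So for small $c_0$, the Hessian of $\varrho$ is positive definite on $\{H=1\}$, and by dilation everywhere except at $0$. Since $\varrho$ is $C^1$, it is strictly convex.

**Part (b).** Dilating $\mathbf u$ and $\mathbf k$ together multiplies all three expressions by $\gamma$. For $\mathbf u=0$ the first comparison is (a), so let $H(\mathbf u)=1$. Uniformly in such $\mathbf u$:

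- for small $\mathbf k$, both sides are comparable to $\|\mathbf k\|^2$;
- for large $\mathbf k$, both are comparable to $H(\mathbf k)$, which grows superlinearly;
- in between, both are continuous and positive on a compact set.

This proves the first comparison.

For the second, it suffices to show $\Xi_{H(\mathbf u)}(\mathbf k)\asymp\Xi_{H(\mathbf u+\mathbf k)}(\mathbf k)$. We have $H(\mathbf u\pm\mathbf k)\le2^q(H(\mathbf u)+H(\mathbf k))$ for all $\mathbf u,\mathbf k$. Hence, if
$$H(\mathbf k)\le2^{-q-1}\max(H(\mathbf u),H(\mathbf u+\mathbf k)),$$
then $H(\mathbf u)\asymp H(\mathbf u+\mathbf k)$ and the claim follows. Otherwise dilate so that $H(\mathbf k)=1$. Both subscripts then lie in $[0,2^{q+1}]$, and $\Xi_\sigma(\mathbf k)$ is continuous and positive on the compact set $[0,2^{q+1}]\times\{H=1\}$.

**Part (c).** The increasing functions $t\mapsto\phi^p_{\sigma^{1/p}}(t)/t$ and $t\mapsto\phi^{p'}_{\sigma^{1/p'}}(t)/t$ are inverse to each other. Therefore
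$$st\le\phi^p_{\sigma^{1/p}}(s)+\phi^{p'}_{\sigma^{1/p'}}(t)\qquad(s,t\ge0),$$
and so $|\det(\mathbf k,\mathbf k')|\le\Xi_\sigma(\mathbf k)+\Xi_\sigma(\mathbf k')$. Taking $\sigma=H(\mathbf u)$ and using (b) gives (c) up to a constant. Multiplying $\varrho$ by a large constant gives (c) as stated. ∎

## D Proof of Theorem 5

**Step 1: $J_t$ is graph-like for $t\ge1$.** The nodes are the vertices, the hubs, one node carrying $\lambda_e$ for each large edge, and a ground. The groups are as follows.

- For each $v$, the group $z_v$, with exponent $p$ and $\gamma=t$. Every $z_{v,e}$ is a scaled potential difference, including when $|e|=2$.
- For each $v$, one edge to the ground, with scale $\sqrt{\mu d(v)}$, exponent $2$ and $\gamma=t$.
- For each $(v,e)\in I$, two one-edge groups with $\gamma=R_kR_k'$. They represent $z_{v,e}/R_k$ with exponent $p$, and $\lambda_e/R_k'$ with exponent $p'$.

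This graph is connected, and Lemmas 1 and 4(b) give (4). In particular, $J_t$ is coercive.

Let $\tau=R_kR_k'/T_k$. For $0<\eta\le1$, the near-minimality of $W_t$, together with (4) and (1), gives
$$-\tau\le J_t(W_t+\eta Z)-J_t(W_t)\le\eta\langle\nabla J_t(W_t),Z\rangle+C\eta^aB_{J_t}(W_t+Z;W_t).$$
Choose $\eta$ with $C\eta^{a-1}=1/2$. Since $B_{J_t}\ge B_\Omega$, we obtain, for all $W$ and a new constant $C$,
$$J_t(W)\ge J_t(W_t)+\tfrac12B_\Omega(W;W_t)-C\tau .\tag{6}$$
This also holds for $J_0:=\Omega$, which is minimized at $W_0$.

**Step 2: one stage.** Put $W_{-1}=W_0$, $b_t=B_\Omega(W_t;W_{t-1})$ and
$$P_t(W)=J_t(W)+[W_t-W_{t-1},W]=\Omega(W)+tF(X)+\sum_{s=1}^t[W_s,W].$$
Summing Lemma 4(c) over $I$ gives
$$\big|[W_t-W_{t-1},W-W_t]\big|\le\tfrac14\big(b_t+B_\Omega(W;W_t)\big).$$
With (6), this yields
$$P_t(W)\ge P_t(W_t)-\tfrac14b_t+\tfrac14B_\Omega(W;W_t)-C\tau.\tag{7}$$
Since $[W,W]=0$, we have $P_{t+1}(W_{t+1})=P_t(W_{t+1})+F(X_{t+1})$. By (7) at $W=W_{t+1}$, the quantity $P_t(W_t)-b_t/4$ therefore grows by at least $F(X_{t+1})-C\tau$ in each step. It starts at $0$. Using (7) once more, for all $t\le T_k$ and all $W$,
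$$\tfrac14B_\Omega(W;W_t)+\sum_{s=1}^t\big(\mathcal L(X_s,\lambda)-\mathcal L(X,\lambda_s)\big)\le\Omega(W)+2CR_kR_k'.\tag{8}$$

**Step 3: growth around the saddle point.** Let $X^*$ be the centered point with $\psi_{X^*}=\psi^*$. It minimizes $F$ on the subspace of centered points, so it has a Lagrange multiplier $\lambda^*$. With $B(Y)=B_F(X^*+Y;X^*)$,
$$\mathcal L(X,\lambda)=\mathcal E^*+B(X-X^*)+\langle\lambda-\lambda^*,z_I(X)\rangle.\tag{9}$$
Put $\rho_v=\|z_v(X^*)\|$ and $h_v=\|z_v(Y)\|$. Then $\sum_v\rho_v^p\le\nu$, and by Lemma 1,
$$B(Y)\asymp\Sigma+\mu\|\psi_Y\|^2,\qquad \Sigma=\sum_v\phi^p_{\rho_v}(h_v).$$
In particular, (1) gives $B(Y+Y')\lesssim B(Y)+B(Y')$.

For $\xi$ indexed by large edges, let $Y_\xi$ vanish on $V$ and equal $-\xi_e/\sqrt{c_e}$ at the hub of $e$. Then $z_I(Y_\xi)=\xi$, and all other $z_{v,e}(Y_\xi)$ vanish. We claim that there are $c_1\in(0,1]$ and $C_1>1$, depending only on $p$, such that
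$$B(Y)\le c_12^{-k}\nu\ \Longrightarrow\ \|z_I(Y)\|_p\le R_k,\tag{10}$$
$$\|\xi\|_p\le r_k\ \Longrightarrow\ B(Y_\xi)\le(C_1-1)2^{-k}\nu.\tag{11}$$
To see this, compare the $\ell_2$ and $\ell_p$ norms on the at most $D$ large edges at each vertex. Then apply Hölder's inequality over the vertices with $h_v<\rho_v$.

For $p\ge2$, this gives $\|z_I(Y)\|_p\le\|h\|_p$, and $\|h\|_p\le D^\theta\|\xi\|_p$ when $Y=Y_\xi$, and
$$\|h\|_p^p\le\Sigma\le\|h\|_p^p+\nu^{1-2/p}\|h\|_p^2 .$$
For $p<2$, it gives $\|z_I(Y)\|_p\le D^\theta\|h\|_p$, and $\|h\|_p\le\|\xi\|_p$ when $Y=Y_\xi$, and
$$\Sigma\le\|h\|_p^p\le\Sigma+\nu^{1-p/2}\Sigma^{p/2}.$$
Substituting the values of $R_k$ and $r_k$ proves (10) and (11).

**Step 4: restarts.** We prove by induction that
$$\|z_I(X^{(k)}-X^*)\|_p\le R_k,\qquad\|\lambda^{(k)}-\lambda^*\|_{p'}\le R_k'.\tag{12}$$
We use that, for a vector constant on each large edge, equality in Hölder's inequality is attained by another such vector.

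For $k=0$, the first bound follows from the norm comparisons in Step 3 with $Y=X^*$. For the second, (9) gives
$$0\le\mathcal L(X^*+Y_\xi,0)=\mathcal E^*+B(Y_\xi)-\langle\lambda^*,\xi\rangle .$$
Maximizing over $\|\xi\|_p\le r_0$ and using (11) gives $r_0\|\lambda^*\|_{p'}\le C_1\nu$.

Assume (12), and write $(\bar X,\bar\lambda)=W^{(k+1)}$. Consider
$$W=(X^*+Y_\xi,\ \lambda^*+\pi),\qquad\|\xi\|_p\le R_k,\quad\|\pi\|_{p'}\le R_k'.$$
By (12) and Lemma 4(a),
$$\Omega(W)\lesssim R_kR_k'=C_12^{-k}\nu\,(2^kD)^\theta .$$
Apply (8) at $t=T_k$, divide by $T_k$, and use the convexity of $F$ and (9). If $C_2$ is large enough, we get
$$B(\bar X-X^*)+\langle\pi,z_I(\bar X)\rangle-B(Y_\xi)-\langle\bar\lambda-\lambda^*,\xi\rangle\le c_12^{-k-1}\nu .\tag{13}$$

Taking $\xi=\pi=0$ gives $B(\bar X-X^*)\le c_12^{-k-1}\nu$. By (10), this is the first half of (12) for $k+1$.

Taking $\pi=0$ and maximizing over $\|\xi\|_p\le r_{k+1}\le R_k$ gives, by (11),
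$$r_{k+1}\|\bar\lambda-\lambda^*\|_{p'}\le C_12^{-k-1}\nu .$$
This is the second half.

Finally, let $\zeta_e$ be the mean of $z_{v,e}(\bar X)$ over $v\in e$, so that $\langle\pi,z_I(\bar X)\rangle=\langle\pi,\zeta\rangle$. Taking $\xi=0$ in (13) gives $\|\zeta\|_p\le2^{-k}\nu/R_k'\le r_k$. The point $\bar X+Y_{-\zeta}$ is centered and agrees with $\bar X$ on $V$. By (9) and (11),
$$\mathcal E(\psi^{(k+1)})-\mathcal E^*=B(\bar X-X^*+Y_{-\zeta})\lesssim B(\bar X-X^*)+B(Y_{-\zeta})\lesssim2^{-k}\nu .$$
The bound on $\|\psi^{(k)}-\psi^*\|$ follows from strong convexity. For $\theta>0$ we have $t=\sum_{j<k}T_j\lesssim(2^kD)^\theta$, so $2^{-k}\lesssim Dt^{-1/\theta}$. ∎

## E Proof of Proposition 7

We use the following result of van den Brand et al. (2024a, Definition 5.2 and Theorem 5.4). We state it with detection threshold $1$, the largest permitted step, and the sign of the gradient reversed.

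> **Min-ratio cut structure.** Consider a connected graph with $m$ edges, capacities $u_f\in[m^{-O(1)},m^{O(1)}]$, and a vector $b\perp\mathbf 1$ on the nodes. Write $\partial_fZ$ for the difference of $Z$ across $f$. For some $\alpha=m^{o(1)}$ with $\alpha\ge1$, a deterministic data structure maintains a function $Z$ on the nodes. It takes $m^{1+o(1)}$ time to initialize, and supports edge insertions, edge deletions, queries of $Z$, and *toggles* in amortized time $m^{o(1)}$.
>
> A toggle adds to $Z$ a multiple $\Delta$ of the indicator of a cut, with
> $$\sum_fu_f|\partial_f\Delta|\le1,\qquad\langle b,\Delta\rangle\ge\frac1\alpha\max_{Y\text{ nonconstant}}\frac{\langle b,Y\rangle}{\sum_fu_f|\partial_fY|}.$$
> It then reports a set of edges that includes every $f$ for which $u_f\partial_fZ$ has changed by at least $1$ since $f$ was inserted or last reported. The first $t$ toggles produce at most $\alpha t$ reports.

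We may assume that $m\ge N$, by adding parallel copies of an edge to its group and rescaling them to preserve the group norm.

**Lemma 10.** *On a grouped graph, let $\Phi(Z)=\sum_j\phi_j(\|z_j(Z)\|)$, where each $\phi_j$ is a positive multiple of some $\phi^s_\rho$. Assume that $a_f^{\pm1}$ and $\phi_j(1)^{\pm1}$ are at most $N^{O(1)}$. Given a linear functional $b$, one can find in time $N^{1+o(1)}$ a potential $Z$ with*
$$\Phi(Z)\le1,\qquad\langle b,Z\rangle\ge\beta^{-1}\max_{\Phi(Y)\le1}\langle b,Y\rangle,\qquad\beta=96q\alpha^2 .$$

*Proof.* Choose the entry of $b$ at the ground so that $b\perp\mathbf 1$. Adding a constant to $Z$ then changes nothing. Let $M=(1+\alpha)m$.

Let $k_f$ be one plus the number of reports of $f$ so far. Let $K_j$ be the least power of two that is at least $\sum_{f\in j}k_f$. For $f$ in group $j$, put
$$\tau_j=\phi_j^{-1}(K_j/M),\qquad \ell_f=\frac{\sqrt{k_fK_j}}{\tau_j},\qquad u_f=a_f\ell_f .$$
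Start from $Z=0$ and perform $m$ toggles. After each toggle, reinsert with its new capacity every edge whose pair $(k_f,K_j)$ has changed.

*Time.* We always have $\sum_fk_f\le M$, so
$$\sum_j\phi_j(\tau_j)\le2.\tag{14}$$
By (1), all capacities are polynomially bounded above and below. There are at most $\alpha m+m\log_2(2M)$ reinsertions. The total time is therefore $N^{1+o(1)}$.

*Gain.* On group $j$, the vector $\ell$ has norm at most $K_j/\tau_j=M\phi_j(\tau_j)/\tau_j$. Since $\phi_j(t)/t$ is increasing, $t\,\phi_j(\tau_j)/\tau_j\le\phi_j(\tau_j)+\phi_j(t)$. If $\Phi(Y)\le1$, then Cauchy–Schwarz and (14) give $\sum_f\ell_f|z_f(Y)|\le3M$. Each toggle thus gains at least $1/(3\alpha M)$ times the maximum in the lemma. The $m$ toggles gain at least $1/(6\alpha^2)$ times it.

*Cost.* Fix a group $j$. Consider the interval of toggles on which $K_j$ has a given value $K$, and let $\tau=\phi_j^{-1}(K/M)$.

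For an edge $f$ of the group, split this interval into maximal runs on which $k_f$ is constant. The edge is inserted just before each run, and it is not reported before the last toggle of the run. So $\ell_fz_f$ changes by less than $1$ before that toggle, and by at most $1$ in it.

Let $\hat k_f$ be the counter used in the last toggle of the interval. Over the whole interval, $z_f$ changes by at most
$$\sum_{k=1}^{\hat k_f}\frac{2\tau}{\sqrt{kK}}\le4\tau\sqrt{\hat k_f/K}.$$
Since $\sum_{f\in j}\hat k_f\le K$, the vector $z_j$ changes by at most $4\tau$ in norm.

By (1), doubling $K$ multiplies $\tau$ by at least $2^{1/q}$. Summing over the intervals gives, at the end,
$$\|z_j(Z)\|\le\frac{4\tau_j}{1-2^{-1/q}}\le8q\,\tau_j .$$
By (14) and (1), $\Phi(Z/(16q))\le1$. We return $Z/(16q)$, shifted to vanish at the ground. ∎

**Refinement.** Let $J$ be tame and graph-like. Since the graph is connected, (1) gives $\Psi_0(W)\ge N^{-O(1)}\|W\|^a$ for $\|W\|\ge1$. As $\|\nabla J(0)\|\le N^{O(1)}$, the set $\{J\le J(0)\}$ has polynomial radius, and $J(0)-\min J\le N^{O(1)}$.

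Let $C_0\ge2$ satisfy $\Psi_W(Z)/C_0\le B_J(W+Z;W)\le C_0\Psi_W(Z)$. Put
$$\eta=(2C_0^2\beta)^{-1/(a-1)},\qquad g=\frac{\eta}{2C_0\beta}=N^{-o(1)}.$$
We maintain a point $W$ and a bound $\omega\ge J(W)-\min J$, starting from $W=0$ and $\omega=N^{O(1)}$. In each iteration, apply Lemma 10 with $\Phi=\Psi_W/\omega$ and $b=-\nabla J(W)$ to obtain $Z$. If $J(W+\eta Z)\le J(W)-g\omega$, move to $W+\eta Z$. Otherwise halve $\omega$.

We check that halving preserves the bound. Suppose that $J(W)-\min J>\omega/2$, and let $W+Z^*$ be a minimizer. Then
$$\langle b,Z^*\rangle=J(W)-\min J+B_J(W+Z^*;W)\ge\omega/2+\Psi_W(Z^*)/C_0 .$$
Scaling $Z^*$ by $\min(1,\omega/\Psi_W(Z^*))$ gives a point $Y$ with $\Phi(Y)\le1$ and $\langle b,Y\rangle\ge\omega/C_0$. Hence
$$J(W+\eta Z)-J(W)\le-\frac{\eta\omega}{C_0\beta}+C_0\eta^a\omega=-g\omega ,$$
so the move is accepted.

There are at most $1/g$ moves for each value of $\omega$. Thus $\omega\le N^{-c}$ after $N^{o(1)}$ iterations. All iterates lie in $\{J\le J(0)\}$, so the hypotheses of Lemma 10 hold throughout. ∎

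## F Proof of Theorem 8

If $D=0$, then $F(X)=\mathcal E(\psi_X)$ for all $X$. This function is tame and graph-like, using the first two kinds of groups in Appendix D, so Proposition 7 applies.

Let $D\ge1$. Start from $\psi=0$ and repeat the following round. Set $\nu=\mathcal E(\psi)$, and stop if $\nu\le N^{-c}$. Otherwise run the update rule until the error bound of Theorem 5 is at most $\epsilon\nu/2$, and replace $\psi$ by its output.

A round has $O(\log N)$ stages of $O((D/\epsilon)^\theta)$ steps each. After $j$ rounds,
$$\mathcal E(\psi)\le\frac{\mathcal E^*}{1-\epsilon/2}+2^{-j}\mu\|y\|^2 .$$
So $O(\log N)$ rounds give (5).

It remains to check that each $J_t$ is tame. The numbers $\nu,R_k,R_k',T_k$, the tolerances, and their inverses are all $N^{O(1)}$. The point $W^*=(X^*,\lambda^*)$ has polynomial norm, because $\|\psi^*-y\|\le\|y\|$ and $\|\lambda^*\|_{p'}\le R_0'$.

Take $W=W^*$ in (8). By (9), (12) and Lemma 4(a),(b),
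$$B_\Omega(W_t;W^*)+B(X_t-X^*)\lesssim R_kR_k' .$$
The left side is comparable to a sum of the form (4) based at $W^*$, on the connected graph of Appendix D. Its parameters $\rho_j$ are at most $\nu^{1/p}$ for the groups of $F$, and are $O(1)$ for the groups of $\Omega$ by (12). Hence $\|W_t\|\le N^{O(1)}$, uniformly over steps, stages and rounds. The same holds for the averages $W^{(k)}$.

The required bounds on $\nabla J_t(0)$ and $\rho_j(W)$ follow. Keeping a running sum of the $W_s$ makes each evaluation take time $O(N)$. By Proposition 7, each step takes time $N^{1+o(1)}$. ∎

## G Proof of Theorem 9

In this proof, constants may also depend on the sparsity of $A$.

**The circuit.** Take a zero node $o$ and input nodes $\xi_1,\dots,\xi_n$. A gate outputs the mean of two earlier nodes.

A chain of $O(\log n)$ gates computes $|A_{ij}|\xi_j$. It starts from $o$, reads the digits from the least significant one, and averages with $\xi_j$ for a one and with $o$ for a zero. Fix a constant power of two $h$ that is at least the row sparsity. For each row $i$, average $h$ such chains for the positive entries and $h$ for the negative entries, padding with zero coefficients. This gives two output gates whose difference is $(A\xi)_i/h$.

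**The hypergraph.** The nodes of the circuit are the *heavy* vertices. For each gate $g$ with predecessors $u',u''$, add two *light* vertices $g',g''$ and the edges
$$\{g,g',g''\},\qquad\{g',u'\},\qquad\{g'',u''\}.$$
Join the two output gates of each row by an edge. Finally, attach a private pendant vertex to every heavy or light vertex. All weights are one. The hypergraph is connected, $D=1$, and $N=O(n\log n)$.

For values $z$ on the heavy and light vertices, define the vector $Mz$ as follows. For each gate it has the three entries
$$\frac{2z_g-z_{g'}-z_{g''}}{\sqrt6},\qquad\frac{z_{g'}-z_{u'}}{\sqrt2},\qquad\frac{z_{g''}-z_{u''}}{\sqrt2},$$
and for each row it has the difference of the two outputs. Then $\|Mz\|^2$ is exactly the sum of the squared gradient norms at the heavy vertices for $x=z$, with pendant edges omitted.

The map $M$ annihilates constants, and it is square on $\{z_o=0\}$. Suppose that $z_o=0$ and $Mz=f$. Let $f_i$ be the block of $O(\log n)$ entries belonging to row $i$. Averaging does not amplify errors, so every value in the circuit of row $i$ is within $O(\|f_i\|_1)$ of its exact value on the inputs $\xi$ of $z$. Hence $\|A\xi\|\le\|f\|\log^{O(1)}n$. Each input occurs in $O(1)$ rows, and all degrees except that of $o$ are $O(\log n)$. It follows that
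$$\sum_ud(u)z_u^2\le K^2\|Mz\|^2,\qquad K=\kappa\log^{O(1)}n\ge1.\tag{15}$$
So $M$ is invertible on $\{z_o=0\}$.

It suffices to solve the system whose right side is $b/h$ on the output entries and zero elsewhere. We show that, for any unit vector $f$, one regularization problem yields $z$ with
$$\langle f,Mz\rangle\gtrsim\|Mz\|>0.\tag{16}$$
Apply this to the normalized residual and take the best multiple of $z$. The residual shrinks by a constant factor, so $O(\log n)$ repetitions suffice by (15).

**The instance.** Put
$$(\rho_{\rm h},\rho_{\rm l})=\begin{cases}(K^{p/(p-2)},\,0),&p>2,\\(1,\,K^{2/(2-p)}),&p<2,\end{cases}\qquad\sigma=\rho_{\rm h}^{p-2},\qquad\mu=\sigma/K^2 .$$
Let $x^0$ vanish on heavy and light vertices, and equal $\sqrt2\rho_{\rm h}$ and $\sqrt2\rho_{\rm l}$ on their respective pendants. Put $\psi^0=\sqrt d\,x^0$. Its gradient norm is $\rho_{\rm h}$ at heavy vertices and their pendants, and $\rho_{\rm l}$ at light vertices and their pendants.

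For $\delta\in\mathbb R^V$, let $z$ be the restriction of $\delta/\sqrt d$ to the heavy and light vertices. Choose $y$ so that
$$\langle\nabla\mathcal E(\psi^0),\delta\rangle=-\sigma\langle f,Mz\rangle\quad\text{for all }\delta .$$
This determines $y$ in linear time, and all the data are polynomially bounded. By Lemma 1,
$$\mathcal E(\psi^0+\delta)-\mathcal E(\psi^0)+\sigma\langle f,Mz\rangle\asymp\Psi(\delta):=\sum_v\phi^p_{\|\nabla\psi^0(v)\|}(\|\nabla\delta(v)\|)+\mu\|\delta\|^2.\tag{17}$$

Let $\rho=\max(\rho_{\rm h},\rho_{\rm l})$. We have $\|\nabla S_p(\psi^0)\|^2\lesssim N\rho^{2p-2}$. Also $\|Mz\|^2\le S_2(\delta)\le2\|\delta\|^2$, so $\|\nabla\mathcal E(\psi^0)\|\lesssim\sigma\le\rho^{p-1}$. Since $2\mu(\psi^0-y)=\nabla\mathcal E(\psi^0)-\nabla S_p(\psi^0)$,
$$\mathcal E^*\le\mathcal E(\psi^0)\lesssim N\big(\rho^p+\rho^{2p-2}/\mu\big)\lesssim\sigma NK^\chi.\tag{18}$$

**Extracting a solution.** Let $z^\circ=M^{-1}f$. Give each pendant the value of its neighbor, and let $\delta^\circ=\sqrt d\,z^\circ$. The contributions to $\Psi(\delta^\circ)$ are as follows.

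- Heavy vertices contribute $\sigma$, since $\|Mz^\circ\|=1\le\rho_{\rm h}$.
- Pendants contribute nothing to the gradient sum.
- The quadratic term is at most $2\sigma$, by (15).
- The squared gradient norms at light vertices sum to $O(K^2)$. They contribute $O(K^p)$ if $p>2$ and $O(\rho_{\rm l}^{p-2}K^2)$ if $p<2$. Both are $O(\sigma)$.

Thus $\Psi(\delta^\circ)\lesssim\sigma$. By (17) and (1), a small constant multiple of $\delta^\circ$ shows that $\mathcal E^*\le\mathcal E(\psi^0)-c_2\sigma$ for a constant $c_2>0$.

Take $\epsilon$ to be a small constant times $1/(NK^\chi)$. By (18) and $\sigma\ge1$, for large $n$ any $\psi^0+\delta$ satisfying (5) has energy at most $\mathcal E(\psi^0)-c_2\sigma/2$. The heavy vertices alone give $\Psi(\delta)\ge\sigma\min(\|Mz\|^2,\|Mz\|^a)$. So (17) implies
$$\langle f,Mz\rangle\gtrsim1+\min(\|Mz\|^2,\|Mz\|^a)\ge\|Mz\| ,$$
which proves (16).

Each of the $O(\log n)$ calls takes time $N^{1+o(1)}(NK^\chi)^\vartheta=n^{1+\vartheta+o(1)}\kappa^{\chi\vartheta}$. ∎
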